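\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\newcommand{\R}{\mathcal R}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\renewcommand{\S}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\net}{net}
\newcommand{\rem}[2]{\begin{quote}\textbf{Remark #1.} #2\end{quote}}

\title{Optimal Bounds on $k$-fold Unions and $\eps$-nets\\ for Every Set System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a set system of bounded VC-dimension, the VC-dimension of the $k$-fold union and the size of $\frac1k$-nets are both $O(k\log k)$. Whether the logarithm is needed has so far been decided one family at a time. We determine the order of the first quantity for every such system, by a condition on pairs of points, and obtain the growth rate of the second from it. We characterize the systems with $\eps$-nets of size $O(1/\eps)$ by forbidden configurations, and deduce that a system has such nets if and only if its dual does. For fat triangles in the plane we show that nets of linear size do not exist, and we lower the upper bound from $O(\frac1\eps\log\log\frac1\eps)$ to $O(\frac1\eps\log^*\frac1\eps)$. For the regions lying below line segments, the optimal size is $\Theta(\frac1\eps\alpha(\frac1\eps))$, where $\alpha$ is the inverse Ackermann function.
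\end{abstract}

\section{Introduction}

A set system $(X,\R)$ consists of a set $X$ of \emph{points} and a family $\R$ of subsets of $X$, called \emph{ranges}. We identify it with its bipartite incidence graph, so ranges may be repeated, and we assume that some range is nonempty. Exchanging the two sides of the graph gives the \emph{dual} system. Parameters of the dual are marked with a star.

The \emph{$k$-fold union} $\R^{k\cup}$ consists of all unions of at most $k$ ranges. We include the empty union, which changes VC-dimensions by at most one. Logarithms are to base $2$, and $c,C$ denote positive absolute constants whose values may change from line to line.

\paragraph*{Learning theory.}
The \emph{traces} of a family on a finite set $Y$ are the intersections of its members with $Y$. The family \emph{shatters} $Y$ if every subset of $Y$ is a trace, and its \emph{VC-dimension} is the largest size of a shattered set. Write
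\[
u(k)=\text{VC-dim}\big(\R^{k\cup}\big),\qquad d=u(1),\qquad g(k)=\max_{1\le j\le k}\frac{u(j)}{j},
\]
where $j$ runs over integers and $g$ is defined for all real $k\ge1$. We always assume $d<\infty$. The number $u(k)$ governs how many examples are needed to learn a union of $k$ concepts, and $g$ measures how far it is from linear.

\begin{thmx}[Blumer, Ehrenfeucht, Haussler and Warmuth~\cite{BEHW}]\label{thm:behw}
For every set system and every integer $k\ge1$, we have $u(k)\le Cdk\log(2k)$.
\end{thmx}

Eisenstat and Angluin~\cite{EA} showed that the logarithm is needed for some abstract systems. Csik\'os, Kupavskii and Mustafa~\cite{CKM} showed that it is needed for half-spaces in dimension at least $4$, although it is not needed in dimension $3$. This leaves the question of which property of a system decides between the two behaviours.

\paragraph*{Computational geometry.}
Let $\mu$ be a finitely supported probability measure on $X$. An \emph{$\eps$-net} is a subset of the support of $\mu$ that meets every range of measure at least $\eps$. Let $\net(k)$ be the least integer such that every $\mu$ has a $\frac1k$-net of at most that size. In particular, $\net(k)=0$ for $k<1$.

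\begin{thmx}[Haussler and Welzl~\cite{HW}; see also~\cite{BEHW}]\label{thm:hw}
For every set system and every $k\ge1$, we have $\net(k)\le Cdk\log(2k)$.
\end{thmx}

This bound is tight in general~\cite{KPW}. Since the work of Matou\v sek, Seidel and Welzl~\cite{MSW}, much effort has gone into finding the systems for which it can be improved. One reason is that $\net(k)/k$ controls the approximation ratio for hitting set, and $\net^*(k)/k$ the ratio for set cover~\cite{BG}.

The main tool for upper bounds is shallow-cell complexity~\cite{AES,Var,CGKS,MDG}. For planar regions of bounded description complexity it gives the following.

\begin{thmx}[\cite{AES,Var,CGKS,MDG}]\label{thm:union}
Suppose that the union of any $m$ of the regions has complexity at most $m\psi(m)$, where $\psi\ge2$ is nondecreasing and $\psi(2m)=O(\psi(m))$. Then $\net^*(k)=O(k\log\psi(k))$.
\end{thmx}

Small shallow-cell complexity is not necessary for small nets: the system of all pairs of points has quadratically many two-element traces, and it has linear nets. Moreover, Theorem~\ref{thm:union} concerns only the dual system. For fat triangles it gives $\net^*(k)=O(k\log\log^*k)$~\cite{ABES}, whereas the best primal bound we know of is $\net(k)=O(k\log\log k)$, due to Aronov, Ezra and Sharir~\cite{AES}.

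Lower bounds have come from separate constructions. Alon~\cite{Alon} proved a superlinear bound for lines in the plane. It was improved in~\cite{BSo,BSa}, and Hoshen and Samotij~\cite{HoS} recently reached $\Omega(k\log k)$. Pach and Tardos~\cite{PT} proved the tight bounds $\net(k)=\Omega(k\log\log k)$ and $\net^*(k)=\Omega(k\log k)$ for axis-parallel rectangles. Further families are treated in~\cite{KMP,Balls}.

\section{Our Results}

We show that a single kind of structure accounts for the excess over linear growth in every set system. The resulting criteria are both necessary and sufficient.

\medskip\noindent\textbf{1.}
We first determine $u(k)$. A \emph{list} is a finite family with repetitions allowed. Let $Y\subseteq X$ be finite and let $x\in Y$. A nonempty list $\S$ of ranges containing $x$ is a \emph{loose sunflower at $x$ on $Y$} if, for every $R\in\S$, the points of $(R\cap Y)\setminus\{x\}$ can be ordered as $y_1,y_2,\dots$ so that
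\[
y_i \text{ lies in at most } 2^{-i}|\S| \text{ members of } \S \qquad\text{for every } i.
\]
For example, suppose that the traces of $\Delta$ ranges on $Y$ pairwise meet exactly in $x$, and that each has at most $\log\Delta$ other points. Then these ranges form a loose sunflower.

Let $s(k)$ be the largest size of a set $Y$ for which some list $\F$ of ranges contains, for every $x\in Y$, a loose sunflower at $x$ on $Y$ with at least $|\F|/k$ members. Apart from the sizes of the lists, the definition involves only the number of members of a sunflower that contain both $x$ and a second point.

\begin{theorem}[Section~\ref{sec:formula}]\label{thm:formula}
For every set system and every integer $k\ge2$,
\[
c\,s(k)\le u(k)\le Cd\,s(k)
\qquad\text{and}\qquad
c\,s(k)\le \net(k)\le Cdk\max_{1\le j\le k}\frac{s(j)}{j}.
\]
\end{theorem}

\rem{1}{The factor $d$ cannot be avoided, since $s(1)=1$ and $u(1)=d$, and the first pair of inequalities is proved for $k=1$ as well. Suppose that any number of copies of a finite subsystem can be placed with no incidences between different copies, as for lines or triangles. Then the maximum is $O(s(k)/k)$, so for fixed $d$ all of $u(k)$, $\net(k)$ and $s(k)$ have the same order. All our lower bounds on nets are attained by uniform measures.}

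\rem{2}{The criterion is easy to apply. In the dual system of rectangles, let $Y$ consist of the tiles of the $r+1$ grid tilings of the unit square by $4^{-i}\times4^{i-r}$ rectangles, $0\le i\le r$. Let $\F$ consist of the centres of the cells of the $4^r\times4^r$ grid. Two overlapping tiles whose indices differ by $\ell$ share a $4^{-\ell}$ fraction of their centres. So the centres in a tile form a loose sunflower, and $s(4^r)\ge(r+1)4^r$. This recovers the dual bound of~\cite{PT}. By the lifting in~\cite{PT,CKM}, it also recovers the bound of~\cite{CKM} for half-spaces in $\mathbb R^4$.}

\noindent\textbf{2.}
Next we characterize linear growth. Put $K=4000$. A \emph{$t$-configuration} is a nonempty finite induced subgraph of the incidence graph that has no $4$-cycle and has all its degrees between $t$ and $Kt$. This notion treats points and ranges alike.

\begin{theorem}[Section~\ref{sec:linear}]\label{thm:linear}
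For every set system of finite VC-dimension, the following are equivalent:
\begin{enumerate}[(i)]
\item $u(k)=O(k)$;
\item the system has $\eps$-nets of size $O(1/\eps)$;
\item for some positive integer $t$, the system contains no $t$-configuration;
\item the dual system has $\eps$-nets of size $O(1/\eps)$.
\end{enumerate}
More generally, for every $k\ge1$,
\[
c\log g(k)\le g^*(k)\le 2^{Cg(k)}.
\]
\end{theorem}

\rem{1}{By Lemma~\ref{lem:nets} below, $g(k)$ has the same order as $\max_{1\le j\le 2k}\net(j)/j$. So hitting set has a bounded integrality gap on all finite subsystems if and only if set cover does, both with unit costs. The exponential loss is necessary: axis-parallel rectangles have $g(k)=\Theta(\log\log k)$ and $g^*(k)=\Theta(\log k)$~\cite{AES,PT}.}

\rem{2}{Let $r=3t$. The grid $[r]\times[2r^2]$ and the lines $y=ax+b$ with $a\in[r]$, $b\in[r^2]$ form an incidence graph with $3r^3$ vertices, $3r^3t$ edges and maximum degree $r$. Repeatedly deleting vertices of degree less than $t$ leaves a $t$-configuration. Lemma~\ref{lem:config} then gives $g(k)=\Omega(\log k)$ for lines, which recovers the theorem of Hoshen and Samotij~\cite{HoS}.}

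\noindent\textbf{3.}
Our method also gives a primal counterpart of Theorem~\ref{thm:union}. Call two members of a finite family of ranges \emph{neighbours} if some point lies in both of them and in no other member.

\begin{theorem}[Section~\ref{sec:sparse}]\label{thm:sparse}
Suppose that any $m$ distinct ranges have at most $m\varphi(m)$ pairs of neighbours, where $\varphi\ge1$ is nondecreasing. Then $u(k)$ and $\net(k)$ are at most $Cdk\varphi(k)$.
\end{theorem}

\rem{1}{In the setting of Theorem~\ref{thm:union}, the Clarkson--Shor bound~\cite{CS} says that $m$ regions determine $O(m\psi(m))$ cells lying in at most two of them. Hence $\net(k)=O(k\psi(k))$. In particular, linear union complexity implies linear nets in the primal system too.}

\noindent\textbf{4.}
Finally we apply these results in the plane. The \emph{shadow} of a non-vertical segment is the closed set of points lying on it or vertically below it. A triangle is \emph{fat} if all its angles are at least a fixed $\theta\in(0,\pi/3]$. Let $\alpha$ be the inverse Ackermann function.

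\begin{theorem}[Section~\ref{sec:fat}]\label{thm:fat}
As $k\to\infty$, the following hold.
\begin{enumerate}[(i)]
\item For shadows, $\net(k)=\Theta(k\alpha(k))$ and $\net^*(k)=\Theta(k\log\alpha(k))$.
\item For fat triangles, $\net(k)=\Omega(k\alpha(k))$, $\net(k)=O(k\log^*k)$ and $\net^*(k)=\Omega(k\log\alpha(k))$.
\end{enumerate}
The same bounds hold with $u$ in place of $\net$.
\end{theorem}

\rem{1}{Part (i) shows that Theorem~\ref{thm:sparse} is tight for a natural family. The lower bounds in (ii) hold already for equilateral triangles. We do not close the gap between $\alpha$ and $\log^*$ in (ii). The same gap appears in the bounds of~\cite{ABES,WS} on the union complexity.}

\noindent\textbf{Earlier ideas.}
The passage between unions and nets in Lemma~\ref{lem:nets} underlies~\cite{PT,KMP,CKM}, and we claim no novelty for it. The second-moment computation in Lemma~\ref{lem:lower} is related to proofs of the spread lemma~\cite{ALWZ,MNSZ}. Lemma~\ref{lem:packing} builds a net from a maximal family with small overlaps, as in~\cite{PR,HKSS,MDG}, and adds a cap on the degrees. Other links between nets and incidence graphs without large bicliques appear in~\cite{KS}. The construction in Section~\ref{sec:fat} adapts the fans used by Wiernik and Sharir~\cite{WS} and by Shor (see~\cite[Chapter~7]{Mat}) for envelopes of segments.

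\bigskip\noindent\textbf{Organization.}
Sections~\ref{sec:formula} to~\ref{sec:fat} prove the four theorems in order.

\section{Proof of Theorem~\ref{thm:formula}.}\label{sec:formula}

We use the Sauer--Shelah lemma (see~\cite{Mat}): a family of VC-dimension at most $v$ has at most $\sum_{i\le v}\binom ni$ traces on $n$ points. This sum is at most $(e(1+n/v))^v$. For $v\le n/2$ it is also at most $2^{H(v/n)n}$, where $H$ is the binary entropy function.

Applying Theorem~\ref{thm:behw} to $\R^{k\cup}$ shows that, for every fixed positive integer $a$,
\begin{equation}\label{eq:doubling}
u(ak)=O(u(k))\qquad\text{and hence}\qquad g(ak)=O(g(k)),
\end{equation}
with constants depending only on $a$.

\begin{lemma}\label{lem:nets}
For integers $k\ge1$ we have $\net(2k)\ge u(k)/2$. For real $k\ge1$ we have $\net(k)\le Ck\,g(k)$.
\end{lemma}

\begin{proof}
Take the uniform measure on a set $Y$ of $u(k)$ points shattered by $\R^{k\cup}$. Let $N\subseteq Y$ with $|N|<|Y|/2$. Then $Y\setminus N$ is the trace of a union of at most $k$ ranges. One of them has measure more than $1/(2k)$, and it misses $N$. This proves the first claim.

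Now let $\mu$ be arbitrary. By Theorem~\ref{thm:hw} and \eqref{eq:doubling}, the system $\R^{\lceil k\rceil\cup}$ has a $\frac18$-net $N$ of size at most $Ck\,g(k)$. As long as possible, choose a range that misses $N$ and adds measure at least $1/(2k)$ to the union of the ranges already chosen. Any $\lceil k\rceil$ ranges missing $N$ have a union of measure less than $1/8$. So the process stops within $\lceil k\rceil$ steps, at a union $A$ with $\mu(A)<1/8$.

If $R$ misses $N$ and $\mu(R)\ge1/k$, then $\mu(R\cap A)>1/(2k)$, and so $\mu(R\mid A)>4/k$. Therefore
\[
\net(k)\le Ck\,g(k)+\net(k/4).
\]
Since $g$ is nondecreasing, iterating this proves the second claim.
\end{proof}

\begin{lemma}\label{lem:lower}
For every integer $k\ge1$, we have $u(k)\ge c\,s(k)$.
\end{lemma}

\begin{proof}
Let $Y$, $\F$ and the loose sunflowers $\S_x$ be as in the definition of $s(k)$. Put $n=|Y|$, and replace every range by its trace on $Y$. We show that a random subset of $Y$ is often avoided by a large union of few ranges. This forces such unions to be numerous.

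Let $T$ contain each point of $Y$ independently with probability $1/4$, and set
\[
w(R)=(4/3)^{|R|}\,\mathbf 1[R\cap T=\emptyset],
\qquad
Z_x=\frac1{|\S_x|}\sum_{R\in\S_x}w(R).
\]
Then $\E\, w(R)=1$ and $\E[w(R)w(R')]=(4/3)^{|R\cap R'|}$.

Fix $R\in\S_x$ with its ordering $y_1,y_2,\dots$, and draw $R'$ uniformly from $\S_x$. Let $L$ be the largest index with $y_L\in R'$, or $0$ if there is none. Then $|R\cap R'|\le L+1$ and $\Pr[L=\ell]\le2^{-\ell}$. Hence
\[
\E Z_x=1,\qquad \E Z_x^2\le\sum_{\ell\ge0}2^{-\ell}(4/3)^{\ell+1}=4.
\]

Given $T$, select each member $R$ of $\F$ independently with probability $1-\exp(-kw(R)/|\F|)$. Let $V$ be the union of the selected members. It is disjoint from $T$. Since $|\S_x|\ge|\F|/k$,
\[
\Pr[x\in V]\ \ge\ \E\big[1-e^{-Z_x}\big]\ \ge\ \E\big[1-e^{-Z_x/4}\big]\ \ge\ \frac{\E Z_x}4-\frac{\E Z_x^2}{32}\ \ge\ \frac18.
\]
So $|V|\ge n/16$ with probability at least $1/16$. The expected number of selected members is at most $k$, so this number exceeds $32k$ with probability at most $1/32$. Thus, with probability at least $1/32$, the set $T$ is disjoint from some union of at most $32k$ ranges that has at least $n/16$ points.

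Let $M$ be the number of traces of $\R^{k\cup}$ on $Y$. There are at most $M^{32}$ such unions, and each is disjoint from $T$ with probability at most $(3/4)^{n/16}$. Hence
\[
M^{32}(3/4)^{n/16}\ge1/32.
\]
For $n$ larger than an absolute constant this gives $M\ge2^{n/2000}$, and the Sauer--Shelah lemma gives $u(k)\ge cn$. For smaller $n$ we use $u(k)\ge1$.
\end{proof}

For the converse, let $Y$ be a set of $n\ge1$ points shattered by $\R^{k\cup}$, and again replace ranges by their traces. Write each $W\subseteq Y$ as a union of exactly $k$ sets, each of which is a range or is empty. Let $\F$ be the list of all these $k2^n$ sets.

Fix $x\in Y$. For each $W\ni x$, pick one of its $k$ sets that contains $x$. These sets form a sublist $\T_x$ of $\F$ with $2^{n-1}=|\F|/(2k)$ members. Let $p(y)$ be the fraction of members of $\T_x$ that contain $y$, and put
\[
B_i=B_i(x)=\{y\in Y\setminus\{x\}:\ p(y)>2^{-i}\}.
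\]

\begin{lemma}\label{lem:popular}
Let $R,R'$ be independent uniform members of $\T_x$. Then:
\begin{enumerate}[(a)]
\item with probability at least $1/2$, we have $|R\cap B_i|\le12di$ for all $i\ge1$;
\item $\E|R\cap R'|\le49d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i\ge1$, and put $z=1+|B_i|/d$ and $L_i=d\log(ez)$. There are at most $2^{L_i}$ traces on $B_i$. The range $R$ is contained in the set $W$ that it came from, and $W\cap B_i$ is a uniformly random subset of $B_i$. A fixed trace of size $b$ lies in $W$ with probability $2^{-b}$. By the union bound,
\begin{equation}\label{eq:tail}
\Pr\big[|R\cap B_i|\ge L_i+a\big]\le2^{-a}\qquad(a\ge0).
\end{equation}
In particular, $\E|R\cap B_i|\le L_i+2$. On the other hand, $\E|R\cap B_i|\ge2^{-i}|B_i|$ by the definition of $B_i$. Dividing by $d$ gives
\[
2^{-i}(z-1)\le\log z+3.5\le4\sqrt z.
\]
Thus $\sqrt z\le2^{i+3}$ and $L_i\le d(2i+8)$. Consequently $L_i+2\le L_i+i+1\le12di$. Part (a) follows from \eqref{eq:tail} with $a=i+1$, by summing over $i$.

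For (b), note that $B_0=\emptyset$ and that $p(y)\le2^{1-i}$ on $B_i\setminus B_{i-1}$. Therefore
\[
\E|R\cap R'|=1+\sum_{y\ne x}p(y)^2\le1+\sum_{i\ge1}2^{1-i}\,\E|R\cap B_i|\le1+48d.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:upper}
For every integer $k\ge1$, we have $s(8k)\ge u(k)/(1000d)$.
\end{lemma}

\begin{proof}
Use the lists above with $n=u(k)$. Call a member of $\T_x$ \emph{good} if it satisfies the inequalities in Lemma~\ref{lem:popular}(a). Let $Z$ contain each point of $Y$ independently with probability $q=1/(500d)$. Say that a good member $R$ \emph{survives} if
\[
|R\cap B_{i+2}(x)\cap Z|<i\qquad\text{for all } i\ge1.
\]
The probability that $R$ does not survive is at most
\[
\sum_{i\ge1}\binom{12d(i+2)}iq^i\le\sum_{i\ge1}(36edq)^i\le\sum_{i\ge1}5^{-i}=\frac14.
\]
So with probability at least $1/2$, at least half of the good members of $\T_x$ survive. This event is independent of whether $x\in Z$. Hence for some $Z$, the set $Y'$ of points $x\in Z$ for which the event occurs has size at least $qn/2$.

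For $x\in Y'$, let $\S_x$ be the list of survivors. Then $|\S_x|\ge|\T_x|/4\ge|\F|/(8k)$. A point $y\ne x$ lying in more than $2^{-i}|\S_x|$ survivors belongs to $B_{i+2}(x)$. So each survivor contains fewer than $i$ such points of $Y'$. Ordering its points by decreasing frequency in $\S_x$ shows that $\S_x$ is a loose sunflower at $x$ on $Y'$. Finally, discard the empty sets from $\F$, which only decreases $|\F|$.
\end{proof}

We can now prove the theorem. For $k\ge8$, Lemma~\ref{lem:upper} and \eqref{eq:doubling} give
\[
u(k)\le Cu(\lfloor k/8\rfloor)\le Cd\,s(k).
\]
For $k<8$ the same bound follows from $u(k)\le Cd$ and $s(k)\ge1$. With Lemma~\ref{lem:lower}, this proves the bounds on $u(k)$ for all $k\ge1$. The bounds on $\net(k)$ now follow from Lemma~\ref{lem:nets} and \eqref{eq:doubling}.\qed

\section{Proof of Theorem~\ref{thm:linear}.}\label{sec:linear}

The first lemma shows that configurations force superlinear growth. The second shows that nothing else does.

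\begin{lemma}\label{lem:config}
If $t\ge4$ and there is a $t$-configuration with $m$ ranges, then $g(3m/t)\ge c\log t$.
\end{lemma}

\begin{proof}
Let $Y$ and $\F$ be the points and ranges of the configuration. Then $m\ge t$, and counting incidences gives $|Y|\ge m/K$. Put $b=\log(t/2)$, and sample each point of $Y$ independently with probability $q=b/(4Kt)$.

Fix $x\in Y$. By Markov's inequality, a given range of $\F$ through $x$ contains more than $b$ sampled points other than $x$ with probability at most $1/4$. So with probability at least $1/2$, at least half of the ranges through $x$ contain at most $b$ such points. This event is independent of whether $x$ is sampled. Hence, for some outcome, the set $Y'$ of sampled points for which the event occurs has size at least $q|Y|/2$.

Each $x\in Y'$ lies in at least $t/2=2^b$ ranges of $\F$ that have at most $b$ other points in $Y'$. Their traces pairwise meet only in $x$, so they form a loose sunflower. Thus
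\[
s\big(\lceil2m/t\rceil\big)\ge\frac{b}{8K^2}\cdot\frac mt.
\]
Since $\lceil2m/t\rceil\le3m/t$, Lemma~\ref{lem:lower} completes the proof.
\end{proof}

\begin{lemma}\label{lem:packing}
Let $t$ be a positive integer and let $k\ge1$. Suppose that there is no $t$-configuration with at most $12tk$ points and at most $12tk$ ranges. Then $\net(k)\le Cdt^5k$.
\end{lemma}

\begin{proof}
The hypothesis remains true when $k$ decreases. So it suffices to prove
\begin{equation}\label{eq:rec}
\net(k)\le Cdt^5k+2\net(k/4).
\end{equation}
Fix $\mu$. The ranges of measure at least $4/k$ can be hit by $\net(k/4)$ points. Call a range $R$ \emph{medium} if $1/k\le\mu(R)<4/k$. Put
\[
D=6t,\qquad \delta=2^{-20}D^{-3}.
\]

We choose medium ranges $R_1,R_2,\dots$ greedily. The \emph{load} of a point is the number of chosen ranges that contain it, and a point is \emph{saturated} once its load is at least $D$. A medium range $R$ may be chosen next if
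\begin{itemize}
\item its unsaturated points have measure at least $1/(2k)$, and
\item $\mu(R\cap R_j)\le\delta/k$ for every range $R_j$ already chosen.
\end{itemize}
Each step increases $\int\min(\text{load},D)\,d\mu$ by at least $1/(2k)$. So the process stops with $m\le2Dk$ ranges. Let $A$ be the final set of saturated points.

\medskip\noindent\emph{Case 1: $\mu(A)\le1/8$.}
Let $R$ be a medium range. It fails one of the two conditions. If it fails the first, then $\mu(R\cap A)>1/(2k)$ and $\mu(R\mid A)>4/k$. All such ranges can be hit by $\net(k/4)$ points. If it fails the second, then $\mu(R\mid R_j)>\delta/4$ for some $j$. All such ranges are hit by taking a $\frac\delta4$-net for each of the measures $\mu(\cdot\mid R_j)$. By Theorem~\ref{thm:hw}, these nets have at most $Cm\frac d\delta\log\frac1\delta\le Cdt^5k$ points in total. So $\mu$ has a net of the size claimed in \eqref{eq:rec}.

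\medskip\noindent\emph{Case 2: $\mu(A)>1/8$.}
We show that this contradicts the hypothesis. The average load is at most $4m/k\le8D$. Hence the set $A'$ of points with load between $D$ and $128D$ has measure at least $1/16$.

Draw $M=\lceil Dk\rceil\le2Dk$ independent samples from $\mu(\cdot\mid A')$, a measure that is at most $16\mu$. Form the incidence graph of the samples with $R_1,\dots,R_m$. It has at least $MD$ edges. Delete every range that contains more than $512D$ samples, and every sample that shares two ranges with another sample. What remains has no $4$-cycle. It also has no repeated point, since $D\ge2$.

Condition on the value $y$ of one sample, and fix a chosen range $R_j\ni y$. The expected number of other samples in $R_j$ is at most $64M/k\le128D$. So $R_j$ is deleted with probability at most $1/4$. The sample $y$ is deleted with probability at most
\[
\binom{128D}2\cdot M\cdot\frac{16\delta}k\le2^{18}D^3\delta=\frac14.
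\]
Thus for some outcome at least $MD/2=3Mt$ edges remain, on at most $M+m\le3M$ vertices.

Now repeatedly delete vertices of degree less than $t$. This removes fewer than $3Mt$ edges, so a nonempty induced subgraph is left. Its degrees lie between $t$ and $512D\le Kt$, and each of its sides has at most $2Dk=12tk$ vertices. This is a $t$-configuration of the excluded size.
\end{proof}

By Lemma~\ref{lem:nets}, statements (i) and (ii) are equivalent. Lemma~\ref{lem:config} shows that (i) implies (iii), and Lemma~\ref{lem:packing} shows that (iii) implies (ii).

We now use Assouad's inequality~\cite{Ass}: if a system shatters $v\ge1$ points, then its dual shatters $\lfloor\log v\rfloor$ points. In particular, the dual also has finite VC-dimension. Statement (iii) is the same for a system and its dual, so it is also equivalent to (iv).

It remains to prove $g^*(k)\ge c\log g(k)$, since the other inequality is this one applied to the dual. Put $G=g(k)$. As $g^*(k)\ge1$, we may assume that $G$ is large. If $d\ge\sqrt G$, then Assouad's inequality gives
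\[
g^*(k)\ge\lfloor\log(d-1)\rfloor\ge c\log G.
\]

Suppose that $d<\sqrt G$. Choose $j\le k$ with $u(j)=Gj$, so that $\net(2j)\ge Gj/2$ by Lemma~\ref{lem:nets}. Let $t=\lfloor G^{1/12}\rfloor$. Since $dt^5\le G^{11/12}$ and $G$ is large, the conclusion of Lemma~\ref{lem:packing} fails for $t$ and $2j$. So there is a $t$-configuration with at most $24tk$ points. In the dual system it is a $t$-configuration with at most $24tk$ ranges. Lemma~\ref{lem:config} gives $g^*(72k)\ge c\log t$, and \eqref{eq:doubling} gives $g^*(k)\ge c\log G$.\qed

\section{Proof of Theorem~\ref{thm:sparse}.}\label{sec:sparse}

Put $t=g(k)$, and choose $j\le k$ with $u(j)=tj$. By Lemma~\ref{lem:nets}, it suffices to show that $t\le Cd\varphi(j)$. For $j\le1000$ this follows from Theorem~\ref{thm:behw}, so assume $j>1000$. We first arrange that the shattering uses only small ranges.

\begin{lemma}\label{lem:small}
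There is a set $Y$ with $|Y|>tj/10$ that is shattered by unions of at most $j$ ranges, each of which contains at most $10t$ points of $Y$.
\end{lemma}

\begin{proof}
Let $Y_0$ be a set of $n=tj$ points shattered by $\R^{j\cup}$, and work with traces on $Y_0$. Write each $W\subseteq Y_0$ as a union of at most $j$ ranges. Among these, as long as possible, select one that has more than $10t$ points outside the ranges already selected. Let $Q_W\subseteq W$ be the union of the selected ranges.

Fewer than $j/10$ ranges are selected. By the definition of $t$, the sets $Q_W$ therefore form a family of VC-dimension at most $tj/10=n/10$. So they take at most $2^{H(1/10)n}<2^{n/2}$ values, and some value $Q$ occurs for more than $2^{n/2}$ sets $W$.

The corresponding sets $W\setminus Q$ are distinct. Each is the trace on $Y_0\setminus Q$ of a union of at most $j$ ranges, all having at most $10t$ points in $Y_0\setminus Q$. By the Sauer--Shelah lemma, these sets shatter a set $Y\subseteq Y_0\setminus Q$ with $|Y|>n/10$.
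\end{proof}

Using these small ranges, form the lists $\F$ and $\T_x$ of Section~\ref{sec:formula} for $Y$, with $j$ in place of $k$. Let $\pi_x$ be the fraction of members of $\F$ that contain $x$. Then
\[
\sum_{x\in Y}\pi_x\le10t\le100|Y|/j.
\]
So at least half of the points of $Y$ satisfy $\pi_x\le200/j$.

Draw $j$ members of $\F$ independently and uniformly. Call $x$ \emph{captured} if exactly two of the draws contain $x$, both belong to $\T_x$, and they share at most $98d$ points of $Y$. By Lemma~\ref{lem:popular}(b) and Markov's inequality, a point with $\pi_x\le200/j$ is captured with probability at least
\[
\binom j2\Big(\frac1{2j}\Big)^2\cdot\frac12\cdot\Big(1-\frac{200}j\Big)^{j-2}\ge c.
\]
Fix an outcome with at least $c|Y|$ captured points. A pair of draws captures at most $98d$ points, so at least $c|Y|/d$ pairs capture a point.

Consider such a pair. If its two draws are the same range, then this range was drawn exactly twice. There are at most $j$ pairs of this kind. Otherwise each of its two ranges was drawn exactly once, and they are neighbours among the distinct ranges drawn. There are at most $j\varphi(j)$ pairs of this kind. Hence
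\[
ctj/d\le j+j\varphi(j),
\]
which gives $t\le Cd\varphi(j)$.\qed

\section{Proof of Theorem~\ref{thm:fat}.}\label{sec:fat}

Both families have bounded VC-dimension. The union of $m$ shadows is the region below the upper envelope of $m$ segments, so it has complexity $O(m\alpha(m))$~\cite{HaS}. The union of $m$ fat triangles has complexity $O(m\log^*m)$~\cite{ABES}. The primal upper bounds follow from Theorem~\ref{thm:sparse} and the remark after it. The dual upper bounds for shadows follow from Theorem~\ref{thm:union} and Lemma~\ref{lem:nets}.

For the lower bounds we construct sunflowers. A \emph{fan} is a set of segments with a common left endpoint, its \emph{apex}, and with distinct slopes $\sigma_1>\dots>\sigma_J$. It is \emph{$\lambda$-graded} if
\[
\sigma_i-\sigma_{i+1}\ge\lambda(\sigma_{i-1}-\sigma_i)\qquad\text{for } 1<i<J.
\]
A fan with $J=0$ is just an apex.

Fix an integer $\Delta\ge2$. A \emph{$(t,J)$-structure} consists of finitely many fans of $J$ segments each, and finitely many \emph{marked points}, such that:
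\begin{enumerate}[(a)]
\item every shadow contains exactly $t$ marked points, all in its interior, and every marked point lies in exactly $\Delta$ shadows;
\item two shadows share at most one marked point, and none if their segments belong to the same fan;
\item no apex lies in the shadow of a segment of another fan, and all apexes and marked points have distinct $x$-coordinates.
\end{enumerate}
Define $F(t,0)=F(0,J)=\Delta$ and, for $t,J\ge1$,
\[
F(t,J)=F(t,J-1)\cdot F\big(t-1,F(t,J-1)\big).
\]
All these numbers are divisible by $\Delta$.

\begin{lemma}\label{lem:fans}
For all integers $t,J\ge0$ and every $\lambda>0$, there is a $(t,J)$-structure with exactly $F(t,J)$ fans, all of them $\lambda$-graded.
\end{lemma}

\begin{proof}
We use induction on $t$ and, for fixed $t$, on $J$. If $t=0$ or $J=0$, take $\Delta$ $\lambda$-graded fans with disjoint $x$-ranges, and no marked points.

Let $t,J\ge1$. Take a $(t,J-1)$-structure $\B$ with $f=F(t,J-1)$ fans, all $\lambda$-graded. Let its apexes be $(a_i,b_i)$, where $a_1<\dots<a_f$. Choose $\Lambda>0$ larger than all the ratios $(a_{i+2}-a_{i+1})/(a_{i+1}-a_i)$. Take a $(t-1,f)$-structure $\A$ with $F(t-1,f)$ fans, all $\Lambda$-graded. We will replace each apex of $\A$ by a tiny copy of $\B$.

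\medskip\noindent\emph{The picture near one apex.}
Consider a fan of $\A$, with slopes $\sigma_1>\dots>\sigma_f$, and take its apex as the origin. Apply to $\B$ the shear $(x,y)\mapsto(x,y+Sx)$, where $S$ is large. The result is again a $(t,J-1)$-structure with $\lambda$-graded fans. Let $\ell_i$ be the line of slope $\sigma_i$ through its $i$-th apex:
\[
\ell_i(x)=\sigma_i(x-a_i)+b_i+Sa_i.
\]
The image of a point $(x,y)$ lies at height $S(x-a_i)+O(1)$ above $\ell_i$. So for large $S$, the line $\ell_i$ passes strictly below all apexes and marked points of the copy that lie to the right of the $i$-th apex.

The lines $\ell_i$ and $\ell_{i+1}$ cross at the abscissa
\[
\xi_i=S\,\frac{a_{i+1}-a_i}{\sigma_i-\sigma_{i+1}}+O(1).
\]
By the choice of $\Lambda$, for large $S$ we have $\xi_1>\dots>\xi_{f-1}$, and all these abscissas lie to the right of the whole copy of $\B$. We have $\ell_i(x)<\ell_{i+1}(x)$ exactly when $x<\xi_i$. So for every $x$ the sequence $\ell_1(x),\dots,\ell_f(x)$ is unimodal.

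Split $\{1,\dots,f\}$ into blocks of $\Delta$ consecutive indices, and let $\{p,\dots,q\}$ be a block. The lines $\ell_p$ and $\ell_q$ cross at an abscissa that is a weighted average of $\xi_p,\dots,\xi_{q-1}$. At this abscissa,
\[
\ell_1<\dots<\ell_p=\ell_q>\dots>\ell_f,
\]
and by unimodality the lines with indices between $p$ and $q$ are at least as high as $\ell_p$. Hence a point slightly below the crossing is strictly below the lines of the block and strictly above all the others. Mark one such point for each block, with distinct $x$-coordinates, to the right of the copy of $\B$.

\medskip\noindent\emph{Assembling the structure.}
Shrink this picture towards the origin by a small factor $\rho$. Then translate the $i$-th segment of the fan of $\A$ so that it starts at the $i$-th apex of the shrunken copy, and add it to the fan there. The other slopes in that fan are $S+O(1)$, and their differences do not depend on $S$. So for large $S$ the enlarged fan is $\lambda$-graded. Doing this at every apex of $\A$ gives $f\cdot F(t-1,f)=F(t,J)$ fans of $J$ segments each.

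By (a) and (c) for $\A$, the following hold when $\rho$ is small enough.
\begin{itemize}
\item The translated segments have the same marked points of $\A$ in their shadows as before, still in the interior.
\item Each picture misses the shadows of the translated segments that come from other fans of $\A$. The translated segments of its own fan extend beyond it to the right.
\item The $x$-ranges of the pictures are pairwise disjoint, and they avoid the $x$-coordinates of the marked points of $\A$.
\end{itemize}
Thus the shadow of a translated segment contains its $t-1$ old marked points and the new point of its block. It contains no other marked point, and no apex except its own. A shadow from a copy of $\B$ contains only the marked points and the apex that it contained within that copy. This proves (a) and (c).

Two segments from the same fan of $\A$ now share at most one marked point, and they belong to different new fans. Segments from different fans of $\A$ gain no common marked point. A segment from a copy of $\B$ shares no marked point with any segment outside that copy. Together with (b) for $\A$ and $\B$, this proves (b).
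\end{proof}

We next bound the size of the structure. Let $E_0(n)=n^2$, and let $E_t(n)$ be the result of applying $E_{t-1}$ to $n$ a total of $n+1$ times. We claim that
\[
nF(t,J)\le E_t(n)\qquad\text{whenever } n\ge\max(J,\Delta).
\]
This is clear for $t=0$. For $t\ge1$, the induction hypothesis gives $F(t,i)\le E_{t-1}(F(t,i-1))$ for all $i\ge1$. So $F(t,J)$ is at most the number $z\ge n$ obtained by applying $E_{t-1}$ to $n$ a total of $n$ times. Then $nF(t,J)\le z^2\le E_{t-1}(z)=E_t(n)$, as claimed.

In particular, $F(t,1)\le E_t(2^t)$ whenever $2\le\Delta\le2^t$. The functions $E_t$ form an Ackermann hierarchy, so $\alpha(E_t(2^t))=O(t)$. Given a large integer $k$, let $t$ be the largest integer with $E_t(2^t)\le k$. Then $t=\Omega(\alpha(k))$.

Let $2\le\Delta\le2^t$. A $(t,1)$-structure from Lemma~\ref{lem:fans} has $F(t,1)\le k$ segments. By placing translates of it side by side, we obtain $m$ shadows, where $k\Delta/2\le m\le k\Delta$, together with $mt/\Delta$ marked points. Each shadow contains $t$ marked points, each marked point lies in $\Delta$ shadows, and the incidence graph has no $4$-cycle. We use two choices of $\Delta$.

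\begin{itemize}
\item Take $\Delta=2^t$. Let $Y$ be the set of marked points and $\F$ the list of shadows. The $\Delta\ge|\F|/k$ shadows through a marked point each contain $t-1\le\log\Delta$ other marked points, so they form a loose sunflower. Hence $s(k)\ge mt/\Delta\ge kt/2$.
\item Take $\Delta=\lfloor\log t\rfloor$. In the dual system, let $Y$ be the set of shadows and $\F$ the list of marked points. The $t\ge|\F|/k$ marked points in a shadow each lie in $\Delta-1\le\log t$ other shadows, so they form a loose sunflower. Hence $s^*(k)\ge m\ge k\lfloor\log t\rfloor/2$.
\end{itemize}
Theorem~\ref{thm:formula} now gives the lower bounds for shadows.

Finally, apply the map $(x,y)\mapsto(x,\eta y)$ for a small $\eta>0$. Replace each shadow by the equilateral triangle that has the segment as a side and lies below it. As $\eta\to0$ the slopes tend to zero, so the triangle lies inside the shadow. A marked point of the shadow stays at a fixed positive horizontal distance from both ends of the segment, while its vertical distance from the segment tends to zero. For small $\eta$ it therefore lies in the triangle. So the incidence graph is unchanged, and the same lower bounds hold for equilateral triangles.\qed

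\end{document}
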